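# Almost everywhere finite reduction and calmness in semi-infinite optimization under entropy conditions: a global slope approach

Claude

*Autonomous unpublished manuscript*

**Abstract** We study canonically perturbed semi-infinite programs in $\mathbb R^n$ with a compact metric index set $T$. Under an entropy condition on the constraint functions, and without convexity, we prove that almost every such program is finite: for all right-hand sides outside a Haar null subset of $C(T,\mathbb R)$, finitely many constraints describe the feasible set on each bounded region. For convex programs satisfying a stronger entropy condition, the optimal set mapping is calm at almost every solvable parameter, and we obtain its first order expansion and exact calmness modulus. Both conditions hold for nonsmooth constraints that are Hölder continuous in an index of finite box dimension. For arbitrary $T$ and constraints locally bounded in $C^p$, finite reduction holds if $p>n$, and calmness holds if $p>n+1$. The latter extends to all local minimizers of nonconvex programs with a $C^2$ objective. The threshold $n$ cannot be lowered, nor can the threshold $n+1$ when $n\ge2$. The proofs rest on a variational principle: on a compact space of small entropy, almost every continuous function has only finitely many points whose global slope is below any given bound.

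**Keywords** Semi-infinite programming · Calmness modulus · Global slope · Ekeland's variational principle · Haar null set · Sard theorem

**Mathematics Subject Classification** 90C34 · 90C31 · 49J53 · 28C20

## 1 Introduction

This paper asks how often the solutions of a semi-infinite program respond in a Lipschitz way to perturbations, and with which constant. We consider

$$P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g_t(x)\le b_t,\ \ t\in T. \tag{1}$$

Here $T$ is a nonempty compact metric space, $f:\mathbb R^n\to\mathbb R$ is continuous, and so is $(t,x)\mapsto g_t(x)$. We speak of the *convex case* when $f$ and all the $g_t$ are convex. The parameter $(c,b)$ ranges over $\mathbb R^n\times C(T,\mathbb R)$, with norm $\|(c,b)\|:=\max\{|c|,\|b\|_\infty\}$, where $|\cdot|$ is Euclidean. We write $\mathcal F(b)$ for the feasible set and $\mathcal F^*(c,b)$ for the optimal set, and put $\mathcal G^*:=(\mathcal F^*)^{-1}$.

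The mapping $\mathcal G^*$ is *metrically regular* at a point $(\bar x,(c,b))$ of its graph if, for some $\kappa\geq 0$,

$$d(x,\mathcal F^*(c',b'))\le\kappa\, d((c',b'),\mathcal G^*(x)) \tag{2}$$

for all $x$ near $\bar x$ and $(c',b')$ near $(c,b)$. Requiring (2) only for $(c',b')=(c,b)$ gives an error bound for the nominal problem, which is equivalent to the *calmness* of $\mathcal F^*$. If $\mathcal F^*(c,b)=\{\bar x\}$, the infimum of the constants in this error bound is

$$\operatorname{clm}\mathcal F^*(c,b):=\limsup_{\substack{(u,h)\to0,\ x\to\bar x\\ x\in\mathcal F^*(c+u,b+h)}}\frac{|x-\bar x|}{\|(u,h)\|}.$$

Cánovas, Klatte, López and Parra [6] gave a sufficient condition for metric regularity in the convex case, which is also necessary for linear problems. Cánovas, Hantoute, López and Parra [5] used Ekeland's principle to express the regularity modulus through local and global slopes at nearby parameters. For finite $T$, exact formulas in terms of the nominal data are available for the calmness modulus of linear programs with a unique solution [7] and for the Lipschitz modulus of convex quadratic programs [4]. For infinite $T$, the expression in [7] is a lower bound. Hölder calmness is studied in [16].

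For finitely many constraints, good behavior is known to be typical; see Spingarn and Rockafellar [23], Ioffe and Lucchetti [13], and Drusvyatskiy, Ioffe and Lewis [9]. For semi-infinite programs there are topological genericity results, such as [10] on strong uniqueness in the linear case. There is also the classical local reduction [11], which needs smoothness in $t$ and replaces (1) by finitely many implicit constraints whose indices move with $x$.

We prove measure-theoretic results for (1), in which "almost every" means outside a Haar null set. Their hypotheses are entropy conditions, which cover two situations:

- **(H)** $T$ has finite upper box dimension and, on each ball of $\mathbb R^n$, the function $t\mapsto g_t(x)$ is Hölder continuous uniformly in $x$.
- **(C$^p$)** On each ball of $\mathbb R^n$, the family $(g_t)_{t\in T}$ is bounded in the Hölder space $C^p$. Here $p>0$ is real and $T$ is arbitrary.

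The conclusions are as follows.

1. Assume (H), or (C$^p$) with $p>n$. For almost every $b$, a finite subfamily of the original constraints describes $\mathcal F(b)$ on any given ball. Moreover, measurable almost everywhere properties of finite programs pass to these subfamilies (Theorem 2).
2. In the convex case assume (H), or (C$^p$) with $p>n+1$. At almost every solvable parameter, $\mathcal F^*$ is calm, and its modulus is the norm of the derivative of the solution of a subproblem with at most $n$ constraints (Theorem 3). Without convexity, the same holds locally at every local minimizer if $f$ is $C^2$ and (C$^p$) holds with $p>n+1$ (Theorem 4).
3. Finite reduction can fail on a set that is not Haar null for every $p<n$. So can calmness for every $p<n+1$, provided that $n\ge2$ (Theorem 5).

Calmness cannot be replaced here by metric regularity (Example 1). We do not decide the borderline cases $p=n$ and $p=n+1$. The results concern typical continuous right-hand sides, and a particular smooth one may well be exceptional.

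The method moves the global slope used in [5] from the decision space to the index set. An index can be active only if the global slope of $b$ at that index is at most one, for a distance determined by the constraints. We show that there are typically only finitely many such indices.

Section 2 collects the background. Section 3 proves the variational principle, and Sect. 4 derives the finite reduction. Section 5 deals with calmness and its modulus, and Sect. 6 with the sharpness of the thresholds.

## 2 Preliminaries

We denote by $B_R$ the closed ball of radius $R$ about the origin of $\mathbb R^n$, and put

$$G_b(x):=\max_{t\in T}\,(g_t(x)-b_t),\qquad T_b(x):=\{t\in T\mid g_t(x)=b_t\}.$$

A subset of a separable Banach space is *Haar null* if it lies in a universally measurable set $A$ for which some Borel probability measure $\mu$ satisfies $\mu(A+y)=0$ for all $y$. Countable unions of Haar null sets are Haar null, and their complements are dense. In finite dimensions they are the Lebesgue null sets; see [8,12]. If $A\subset C(T,\mathbb R)$ is Haar null, so is $\mathbb R^n\times A$.

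**Definition 1** Let $\rho$ be a continuous pseudometric on $T$, and let $N(\delta)$ be the least number of closed $\rho$-balls of radius $\delta$ covering $T$. We call $\rho$ *admissible* if

$$I(\rho):=\sum_{k\ge0}\sqrt{2^{-k}\bigl(1+\log N(2^{-k})\bigr)}<\infty .$$

Admissibility is preserved by positive multiples. It holds whenever $\log N(\delta)=O(\delta^{-\theta})$ for some $\theta<1$. Our two entropy conditions are:

**(E0)** For each $R$ there is an admissible $\rho$ with $|g_s(x)-g_t(x)|\le\rho(s,t)$ for all $s,t\in T$ and $x\in B_R$.

**(E1)** For each $R$ there is such a $\rho$ which also satisfies, for all $x,y\in B_R$,

$$|(g_s-g_t)(x)-(g_s-g_t)(y)|\le\rho(s,t)\bigl(|x-y|+\rho(s,t)\bigr). \tag{3}$$

**Lemma 1** *Condition* (H) *implies* (E1). *Condition* (C$^p$) *implies* (E0) *if $p>n$, and* (E1) *if $p>n+1$.*

*Proof* Under (H), with Hölder exponent $\alpha\le1$, take $\rho=C\,d^{\alpha/2}$, where $d$ is the metric of $T$ and $C$ is large. Then $N(\delta)$ grows at most polynomially.

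Under (C$^p$), take the distance between $g_s$ and $g_t$ in $C(B_R)$ or in $C^1(B_R)$, respectively. It is continuous, in the second case by the Arzelà–Ascoli theorem. Bounded subsets of $C^p(B_R)$ satisfy $\log N(\delta)=O(\delta^{-n/p})$ in the uniform norm [15]. Applying this also to the gradients gives $O(\delta^{-n/(p-1)})$ in the $C^1$ norm. □

For $m\ge0$, $D=(t_1,\dots,t_m)\in T^m$ and $\beta\in\mathbb R^m$, let $P_D(c,\beta)$ be the problem of minimizing $f+\langle c,\cdot\rangle$ subject to $g_{t_i}\le\beta_i$, $i=1,\dots,m$. We write $g_D:=(g_{t_i})_i$ and $b_D:=(b_{t_i})_i$.

A set-valued mapping $S$ between Euclidean spaces is *differentiable* at $w$, with derivative $J$, if it has nonempty values near $w$, $S(w)=\{y\}$, and $y'=y+J(w'-w)+o(|w'-w|)$ uniformly for $y'\in S(w')$.

The next proposition records known facts on finite programs (compare [13,23]), together with the measurability that we need.

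**Proposition 1** *In each of the following two cases, and for each $m$, there is a universally measurable set $A_m\subset T^m\times\mathbb R^n\times\mathbb R^m$, with a Lebesgue null section at every $D$, such that the stated conclusion holds whenever $(D,c,\beta)\notin A_m$.*

(i) *In the convex case: if $P_D(c,\beta)$ is solvable, then the optimal set mapping of $P_D$ is differentiable at $(c,\beta)$, and its optimal value is Lipschitz near $(c,\beta)$.*

(ii) *If $f$ is $C^2$ and* (C$^p$) *holds with $p>n+1$: the vectors $\nabla g_{t_i}(x)$ are linearly independent whenever $g_D(x)=\beta$. If, in addition, $\nabla f(x)+c+\sum_i\lambda_i\nabla g_{t_i}(x)=0$, then all the $\lambda_i$ are nonzero and the following matrix is nonsingular:*

$$\mathcal M:=\begin{pmatrix}\nabla^2f(x)+\sum_i\lambda_i\nabla^2g_{t_i}(x)&\nabla g_D(x)^\top\\ \nabla g_D(x)&0\end{pmatrix}. \tag{4}$$

*Proof* (i) Let $S_D(c,\beta)$ be the set of Karush–Kuhn–Tucker (KKT) pairs of $P_D(c,\beta)$. The mapping $-S_D$ is maximal monotone [21, Cor. 37.5.2]. Hence almost every point of its domain is interior [22, Thm. 12.41], and is a point of differentiability by Mignot's theorem [17].

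Let $A_m$ consist of two kinds of triples: those where the constraints are consistent but have no Slater point, and those where $S_D$ is nonempty but not differentiable. For the first kind, $\beta$ lies on the boundary of the convex set of consistent right-hand sides. So the sections of $A_m$ are null.

The triples of the first kind form a Borel set. The graph of $(D,c,\beta)\mapsto S_D(c,\beta)$ is closed. Writing differentiability with rational tolerances, radii and matrices, we see that the triples of the second kind form an analytic set, which is universally measurable.

Near a solvable parameter outside $A_m$, Slater's condition holds, so every optimal solution is part of a KKT pair. The optimal value is finite and concave-convex there, hence locally Lipschitz [21, Thm. 35.1].

(ii) Put $\Psi_D(x,\lambda):=(-\nabla f(x)-\sum_i\lambda_i\nabla g_{t_i}(x),\,g_D(x))$. Let $A_m$ consist of the triples for which $\beta$ is a critical value of $g_D$, or $(c,\beta)$ is a critical value of $\Psi_D$, or $(c,\beta)=\Psi_D(x,\lambda)$ with some $\lambda_i=0$. The first and second derivatives of $g_t$ are jointly continuous in $(t,x)$, so $A_m$ is $\sigma$-compact. The map $g_D$ is $C^n$, and $\Psi_D$ is a $C^1$ map of $\mathbb R^{n+m}$ into itself. The sections are therefore null, by Sard's theorem and because $\Psi_D$ maps null sets to null sets. □

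## 3 Points of bounded global slope

Fix an admissible pseudometric $\rho$. For $b\in C(T,\mathbb R)$ and $K>0$ define

$$E_K(b):=\{t\in T\mid b_t\le b_s+K\rho(s,t)\ \text{ for all } s\in T\}.$$

When $\rho$ is a metric, these are the points where the global slope $\sup_{s\ne t}(b_t-b_s)^+/\rho(s,t)$ is at most $K$. They are the points supplied by Ekeland's variational principle. On a compact space that principle reduces to a consequence of the triangle inequality:

$$\text{for every }s\in T,\text{ each minimizer of } b+K\rho(\cdot,s)\text{ belongs to }E_K(b). \tag{5}$$

By a *class* we mean an equivalence class of the relation $\rho(s,t)=0$.

The next lemma is the key step. Isolating minimizers by random weights goes back to [19], and expected numbers of undominated solutions are bounded in [2]. Shifts of exponential variables are used in [14], and exponentially shifted distances in [18]. We use such shifts at all scales at once, so as to turn any point of bounded global slope into the global minimizer at a bounded cost in probability. For Brownian motion and Lévy processes on the line, $E_K$ is the contact set studied by Abramson and Evans [1].

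**Lemma 2** *Assume $\rho\le1$. There is a random element $\xi$ of $C(T,\mathbb R)$ such that, for every $\bar b\in C(T,\mathbb R)$ and $K>0$, the expected number of classes meeting $E_K(\bar b+\xi)$ is at most $\exp(16KI(\rho))$.*

*Proof* *Step 1. Construction.* Put

$$\delta_k:=2^{-k},\qquad N_k:=N(\delta_k),\qquad \varepsilon_k:=\sqrt{\delta_k/(1+\log N_k)}.$$

Then

$$\sum_k\varepsilon_k(1+\log N_k)=\sum_k\delta_k/\varepsilon_k=I(\rho). \tag{6}$$

Let $u_{k,1},\dots,u_{k,N_k}$ be the centers of a cover by $\delta_k$-balls. Fix a continuous $\varphi:[0,\infty)\to[0,+\infty]$ equal to $0$ on $[0,1]$ and to $+\infty$ on $[2,\infty)$. Let $\gamma=(\gamma_{k,j})$ be independent exponential variables of mean one, and define

$$\zeta_k(t):=\max_{j}\bigl\{\gamma_{k,j}-\varphi(\rho(t,u_{k,j})/\delta_k)\bigr\},\qquad \xi:=-\sum_k\varepsilon_k\zeta_k. \tag{7}$$

Each $\zeta_k$ is continuous and constant on classes, and $0\le\zeta_k\le\max_j\gamma_{k,j}$. Since $\mathbb E\max_j\gamma_{k,j}\le1+\log N_k$, the series converges uniformly almost surely. Write $b(\gamma):=\bar b+\xi$.

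*Step 2. A transformation of the noise.* Fix $t\in T$ and put $a_k:=8K\delta_k/\varepsilon_k$. For each $k$, let $j_k$ be the least index attaining the maximum that defines $\zeta_k(t)$. Obtain $\Theta_t\gamma$ from $\gamma$ by adding $a_k$ to $\gamma_{k,j_k}$, for every $k$. We claim that, for every event $B$,

$$\mathbb P(\Theta_t\gamma\in B)\le e^{8KI(\rho)}\,\mathbb P(\gamma\in B). \tag{8}$$

Consider first a single block $\gamma_k=(\gamma_{k,j})_j$ and a Borel set $B\subset\mathbb R_+^{N_k}$. Let $B_j$ be the part of $B$ where $j$ is the only maximizing index at $t$. These sets are disjoint. After the shift, $j_k$ is the only maximizing index. Hence, by the form of the exponential density, the shifted block lies in $B$ with probability at most

$$\sum_j\mathbb P(\gamma_k+a_ke_j\in B_j)\le e^{a_k}\sum_j\mathbb P(\gamma_k\in B_j)\le e^{a_k}\,\mathbb P(\gamma_k\in B).$$

The map $\Theta_t$ acts separately on independent blocks, and $\sum_ka_k=8KI(\rho)$ by (6). This proves (8) for events depending on finitely many blocks. The monotone class theorem extends it to all events.

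The transformation raises $\zeta_k(t)$ by exactly $a_k$, and raises any $\zeta_k(s)$ by at most $a_k$. It leaves $\zeta_k(s)$ unchanged if $\rho(s,t)\ge4\delta_k$, because $\rho(t,u_{k,j_k})<2\delta_k$. If $\rho(s,t)>0$, choose $k$ with $4\delta_k\le\rho(s,t)<8\delta_k$. Since $\varepsilon_ka_k=8K\delta_k$, we obtain

$$b_s(\Theta_t\gamma)-b_t(\Theta_t\gamma)>b_s(\gamma)-b_t(\gamma)+K\rho(s,t). \tag{9}$$

*Step 3. Finite sets.* Let $S\subset T$ be a fixed finite set with at most one point in each class. Define $E_K(b|_S)$ as before, with $S$ in place of $T$. If $t\in E_K(b(\gamma)|_S)$, then (9) makes $t$ the unique minimizer of $b(\Theta_t\gamma)$ on $S$. By (8),

$$\mathbb E\,\#E_K(b|_S)\le e^{8KI(\rho)}\sum_{t\in S}\mathbb P(t\text{ is the unique minimizer of }b\text{ on }S)\le e^{8KI(\rho)}. \tag{10}$$

*Step 4. Passage to $T$.* Take the first $i$ terms of a dense sequence in $T$. Among those lying in the same class keep only one, with the least value of $\bar b$, and call the resulting set $S_i$. Since $\xi$ is constant on classes, the retained point also has the least value of $b$.

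Given $t\in E_K(b)$, let $t^i$ minimize $b+2K\rho(\cdot,t)$ on $S_i$. As in (5), $t^i\in E_{2K}(b|_{S_i})$. By density and continuity,

$$b_t+K\rho(t^i,t)\le b_{t^i}+2K\rho(t^i,t)\le b_t+o(1),$$

so $\rho(t^i,t)\to0$. The number of classes meeting $E_K(b)$ is therefore at most $\liminf_i\#E_{2K}(b|_{S_i})$. Fatou's lemma and (10), with $2K$ in place of $K$, give the bound.

This number of classes is a Borel function of $b$. Indeed, for all integers $m,l$, the set of $b$ for which $E_K(b)$ contains $m$ points at mutual distances at least $1/l$ is closed. □

**Theorem 1** *Let $\rho$ be admissible. For almost every $b\in C(T,\mathbb R)$ the following hold for all $K>0$.*

(i) *$E_K(b)$ is finite.*

(ii) *For each $t\in E_K(b)$ and $L>0$ there is $\eta>0$ such that $b_s-b_t>L\rho(s,t)$ whenever $s\ne t$ and $\rho(s,t)<\eta$.*

*Proof* After scaling, $\rho\le1$. Apply Lemma 2 for integer $K$, and take the law of $\xi$ as the measure in the definition of a Haar null set. It follows that, for almost every $b$, each $E_K(b)$ meets only finitely many classes.

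Next, on a given nonempty closed set $V\subset T$, almost every $b$ has a unique minimizer. Indeed, if $b$ has two, then the concave function $z\mapsto\min_V(b+z\chi)$ is not differentiable at $0$, for some $\chi$ in a fixed countable dense subset of $C(T,\mathbb R)$. For each $\chi$, such $b$ form a Borel set which meets every line parallel to $\chi$ in a countable set, and is thus Haar null. We may therefore also assume that $b$ has a unique minimizer on each closed $\rho$-ball with rational radius and center in a fixed countable dense subset of $T$.

Let $t\in E_K(b)$ and $L>0$, and put $K':=3K+2L$. Choose $\eta>0$ so that no $s'\in E_{K'}(b)$ satisfies $0<\rho(s',t)<2\eta$. Suppose that $0<\rho(s,t)<\eta$ and $b_s-b_t\le L\rho(s,t)$. A minimizer $s'$ of $b+K'\rho(\cdot,s)$ lies in $E_{K'}(b)$ by (5), and

$$K'\rho(s',s)\le b_s-b_{s'}\le L\rho(s,t)+K\rho(s',t)\le(L+K)\rho(s,t)+K\rho(s',s).$$

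Thus $\rho(s',s)\le\rho(s,t)/2$. This gives $0<\rho(s',t)<2\eta$, a contradiction. So (ii) holds when $\rho(s,t)>0$.

On the class of $t$ we have $b\ge b_t$. Hence $t$ minimizes $b$ on one of the balls chosen above that contains this class, and uniqueness gives $b_s>b_t$ at the other points of the class. This completes (ii). It also shows that each class contains at most one point of $E_K(b)$, which gives (i). □

## 4 Finite reduction

Let $M_R(b)$ be the set of indices that attain the maximum $G_b(x)$ for some $x\in B_R$. It contains $T_b(x)$ for every feasible $x\in B_R$.

**Theorem 2** *Assume* (E0).

(i) *For almost every $b$ and every $R$, the set $M_R(b)$ is finite and consists of strict local minimizers of $b$. In particular, $G_b$ is a maximum of finitely many of the functions $g_t-b_t$ on $B_R$, and*

$$\mathcal F(b)\cap B_R=\{x\in B_R\mid g_t(x)\le b_t,\ t\in M_R(b)\}.$$

(ii) *Let $A\subset T^m\times\mathbb R^n\times\mathbb R^m$ be universally measurable, with a Lebesgue null section at every $D\in T^m$. Then, for almost every $(c,b)$, we have $(D,c,b_D)\notin A$ for all $m$-tuples $D$ of distinct points of $\bigcup_RM_R(b)$.*

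*Proof* (i) It suffices to consider integer $R$. Let $\rho$ be given by (E0). If $t$ attains $G_b(x)$ with $x\in B_R$, then

$$b_t-b_s\le g_t(x)-g_s(x)\le\rho(s,t)\quad\text{for all }s\in T.$$

So $M_R(b)\subset E_1(b)$, and Theorem 1 applies.

(ii) Fix pairwise disjoint closed balls $V_1,\dots,V_m$ of the metric space $T$. The set $W$ of those $b$ having a unique minimizer $t_i(b)$ on each $V_i$ is a $G_\delta$ set, and $D(b):=(t_i(b))_i$ is continuous on it. Therefore

$$Z:=\{(c,b)\mid b\in W,\ (D(b),c,b_{D(b)})\in A\}$$

is universally measurable.

Choose continuous functions $\chi_i$ equal to $1$ on $V_i$ and to $0$ on the other balls. Adding $\sum_iz_i\chi_i$ to $b$ preserves $W$ and $D(b)$, and adds $z$ to $b_{D(b)}$. Hence $Z$ meets each translate of $\mathbb R^n\times\operatorname{span}\{\chi_i\}$ in a Lebesgue null set, so $Z$ is Haar null.

Now let the balls range over those with rational radii and centers in a countable dense set. By (i), every tuple in the statement equals $D(b)$ for one of these countably many choices. □

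Consider the exchange method of Blankenship and Falk [3] for (1), with the additional constraint $x\in B_R$. It starts with finitely many constraints and solves the relaxed problem globally. If the solution is infeasible for (1), it adds a most violated constraint and repeats.

**Corollary 1** *Assume* (E0). *For almost every $b$, and for all $R$, $f$ and $c$, this method stops after finitely many steps, with an exact global solution or an inconsistent relaxation.*

*Proof* Every added index is new and belongs to $M_R(b)$. □

## 5 Calmness modulus of $\mathcal F^*$

Finite reduction does not settle stability, because a small perturbation of $b$ can activate the discarded constraints. In fact, metric regularity can fail on a large set even for very simple data.

**Example 1** Let $T$ be the unit circle in $\mathbb R^2$, $g_t(x)=\langle t,x\rangle$ and $f(x)=|x|^2/2$. Then $\mathcal F^*(c,b)$ is the projection of $-c$ onto $\mathcal F(b)$.

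Take any $b>0$. At all but countably many boundary points $\bar x$ of $\mathcal F(b)$, exactly one index $t$ is active. The corresponding points $-c=\bar x+\lambda t$, $\lambda>0$, form a set that is not Lebesgue null, because $(\bar x,\lambda)$ is a Lipschitz function of $c$. Fix such a $c$, and put

$$\sigma_s:=b_s-\langle s,\bar x\rangle,\qquad b^\eta:=\max\{b-\eta,\langle\cdot,\bar x\rangle\}\quad(\eta>0).$$

Then $\mathcal F^*(c,b^\eta)=\{\bar x\}$. For $s\ne t$ close to $t$, let $x'$ be the projection of $-c$ onto the half-plane $\langle s,x-\bar x\rangle\le0$, and put $b':=\max\{b^\eta,\langle\cdot,x'\rangle\}$. If $s$ is close enough, then $\mathcal F^*(c,b')=\{x'\}$, $0<|x'-\bar x|\le\eta$ and $\langle s,x'-\bar x\rangle=0$. Therefore

$$\|b'-b^\eta\|_\infty\le|x'-\bar x|\,\max\{|s'-s|\mid \sigma_{s'}\le2\eta\}.$$

The last factor tends to zero as $\eta\to0$ and $s\to t$, so (2) fails for every $\kappa$. By Fubini's theorem, a Haar null set of parameters has a Lebesgue null section for a dense set of $b$. Hence the parameters at which $\mathcal G^*$ is not metrically regular do not form a Haar null set.

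For the rest of this section assume (E1). Let $b$ satisfy the conclusions of Theorem 1 for the pseudometrics associated with all integers $R$, as almost every $b$ does. Fix $\bar x\in\mathcal F(b)$, and let $\rho$ correspond to some $R\ge|\bar x|+1$. List the finite set $T_b(\bar x)\subset E_1(b)$ as $D=(t_1,\dots,t_m)$, and put $\sigma_s:=b_s-g_s(\bar x)$. Since $\sigma_s\ge b_s-b_{t_i}-\rho(s,t_i)$, Theorem 1(ii) yields

$$\rho(s,t_i)=o(\sigma_s)\quad\text{as }s\to t_i. \tag{11}$$

Choose disjoint closed neighborhoods $V_i$ of $t_i$ on which $\rho(s,t_i)\le\min\{1,\sigma_s/4\}$. Let $U$ be a closed ball about $\bar x$, of radius at most one, so small that $g_s(x)-b_s$ is bounded above by a negative constant for $x\in U$ and $s\notin\bigcup_iV_i$. Those constraints play no role in $U$ under small perturbations. For $h\in C(T,\mathbb R)$ define

$$z_i(h):=\min_{s\in V_i}\,(\sigma_s+h_s),\qquad i=1,\dots,m. \tag{12}$$

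Note that $\|z(h)\|_\infty\le\|h\|_\infty$.

**Lemma 3** *There is a function $\eta(\varepsilon)=o(\varepsilon)$, with $\eta(0)=0$, such that for all $x\in U$, all $\|h\|_\infty\le\varepsilon$ and all $i$,*

$$\Bigl|\max_{s\in V_i}(g_s(x)-b_s-h_s)-\bigl(g_{t_i}(x)-b_{t_i}-z_i(h)\bigr)\Bigr|\le\eta(\varepsilon)\bigl(|x-\bar x|+\eta(\varepsilon)\bigr).$$

*In particular, $P(c,b)$ and $P_D(c,b_D)$ have the same feasible points in $U$.*

*Proof* Let $\eta(\varepsilon)$ be the largest value of $\rho(s,t_i)$ over all $i$ and all $s\in V_i$ with $\sigma_s\le4\varepsilon$ (zero if $m=0$). The only zero of $\sigma$ in the compact set $V_i$ is $t_i$, so (11) gives $\eta(\varepsilon)=o(\varepsilon)$.

For $s\in V_i$ write

$$g_s(x)-b_s=g_{t_i}(x)-b_{t_i}-\sigma_s+e_s,\qquad e_s:=(g_s-g_{t_i})(x)-(g_s-g_{t_i})(\bar x).$$

By (3), $|e_s|\le\sigma_s/2$. We must compare the minima over $V_i$ of $\sigma_s+h_s-e_s$ and of $\sigma_s+h_s$. Both are at most $h_{t_i}\le\varepsilon$, so both are attained where $\sigma_s\le4\varepsilon$. At such points (3) gives $|e_s|\le\eta(\varepsilon)(|x-\bar x|+\eta(\varepsilon))$. □

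We write $\mathcal F_U^*$ for the optimal set mapping of (1) restricted to $U$. For a linear map $J:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, put

$$\|J\|:=\max\{|J(u,z)|\mid |u|\le1,\ \|z\|_\infty\le1\}.$$

**Lemma 4** *Suppose that the optimal set mapping of $P_D$ restricted to $U$ is differentiable at $(c,b_D)$, with value $\bar x$ and derivative $J$. Suppose also that the corresponding optimal value is Lipschitz near $(c,b_D)$. Then $\mathcal F_U^*(c+u,b+h)\neq\emptyset$ for small $(u,h)$, and*

$$x=\bar x+J(u,z(h))+o(\|(u,h)\|) \tag{13}$$

*uniformly for $x$ in this set. Moreover, $\operatorname{clm}\mathcal F_U^*(c,b)=\|J\|$.*

*Proof* Let $w(u,z)$ be the optimal value of $P_D(c+u,b_D+z)$ on $U$, and let $y(u,z)$ be an optimal solution. Near zero, $w$ has a Lipschitz constant $L$, and $|y(u,z)-\bar x|\le A\|(u,z)\|$ for some $A$. Let $\varepsilon:=\|(u,h)\|>0$ be small. Write $z:=z(h)$, $\eta:=\eta(\varepsilon)$ and $\mathbf 1:=(1,\dots,1)$.

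Put $\omega_0:=\eta(2A\varepsilon+\eta)=o(\varepsilon^2)$. The point $y(u,z-\omega_0\mathbf 1)$ is within $2A\varepsilon$ of $\bar x$, so it belongs to $\mathcal F(b+h)$ by Lemma 3. By compactness, $\mathcal F^*_U(c+u,b+h)$ is nonempty.

Let $x$ be any point of this set, and put

$$r:=|x-\bar x|\le 1,\qquad \omega_1:=\eta(r+\eta)=o(\varepsilon),\qquad \hat z:=z+\omega_1\mathbf 1.$$

Lemma 3 gives $g_D(x)\le b_D+\hat z$. Furthermore,

$$f(x)+\langle c+u,x\rangle\le w(u,z-\omega_0\mathbf 1)\le w(u,\hat z)+\theta^2,$$

where $\theta:=(L\omega_0+L\omega_1+\varepsilon^3)^{1/2}$ satisfies $\theta^2=o(\varepsilon)(r+\varepsilon)$.

For a unit vector $e$, let $y:=y(u+\theta e,\hat z)$. Then

$$\begin{aligned}w(u,\hat z)+\theta\langle e,y\rangle&\le f(y)+\langle c+u+\theta e,y\rangle\\&\le f(x)+\langle c+u+\theta e,x\rangle\le w(u,\hat z)+\theta^2+\theta\langle e,x\rangle .\end{aligned}$$

Hence $\langle e,y-x\rangle\le\theta$. By differentiability, $y=\bar x+J(u,z)+O(\theta)+o(\varepsilon)$ uniformly in $e$. Taking the supremum over $e$, we find

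$$|x-\bar x-J(u,z)|=O(\theta)+o(\varepsilon)=o(1)\,(r+\varepsilon)\quad\text{as }\varepsilon\to0.$$

This forces $r=O(\varepsilon)$, and (13) follows.

Since $\|z(h)\|_\infty\le\|h\|_\infty$, the modulus is at most $\|J\|$. Conversely, given $z$, Tietze's theorem provides $h$ equal to $z_i$ on each $V_i$ with $\|h\|_\infty=\|z\|_\infty$. Then $z(h)=z$, and (13) gives the reverse inequality. □

**Theorem 3** *In the convex case, assume* (E1). *For almost every $(c,b)$, either $\mathcal F^*(c,b)=\emptyset$ or the following hold.*

(i) *$\mathcal F^*(c,b)=\{\bar x\}$, and the tuple $D$ of active indices has at most $n$ entries.*

(ii) *The optimal set mapping of $P_D$ is differentiable at $(c,b_D)$, with value $\bar x$ and some derivative $J$.*

(iii) *For small $(u,h)$ the set $\mathcal F^*(c+u,b+h)$ is nonempty, and its points satisfy* (13) *uniformly. In particular, $\mathcal F^*$ is calm at $(c,b)$, and*

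$$\operatorname{clm}\mathcal F^*(c,b)=\|J\|.$$

*Proof* Apply Theorem 2(ii) to all the sets $A_m$ of Proposition 1(i), and let $\bar x\in\mathcal F^*(c,b)$. By Lemma 3, $\bar x$ is a local, hence global, minimizer of $P_D(c,b_D)$. Proposition 1(i) gives (ii) and the Lipschitz property of the optimal value. Every solution of $P(c,b)$ also solves $P_D(c,b_D)$, so $\bar x$ is the only one.

Take $v_i\in\partial g_{t_i}(\bar x)$. Feasibility of the solutions of $P_D(c,b_D+z)$ and the subgradient inequality give $\langle v_i,J(0,z)\rangle\le z_i$ for all $z$. By linearity, equality holds. Thus the $v_i$ are linearly independent, and $m\le n$.

The solutions of small perturbations of $P_D$ lie in the interior of $U$, so Lemma 4 applies. It shows that $\mathcal F^*_U(c+u,b+h)$ is nonempty and lies in the interior of $U$ for small $(u,h)$. By convexity, this set equals $\mathcal F^*(c+u,b+h)$. □

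**Theorem 4** *Assume that $f$ is $C^2$ and that* (C$^p$) *holds with $p>n+1$. Convexity is not required. For almost every $(c,b)$ the following hold.*

(i) *At every feasible point, the gradients of the active constraints are linearly independent.*

(ii) *At every local minimizer $\bar x$, the multipliers of the active constraints are positive and the matrix* (4) *is nonsingular. For every sufficiently small closed ball $U$ about $\bar x$, we have $\mathcal F^*_U(c,b)=\{\bar x\}$, and the conclusions of Lemma 4 hold with $J(u,z)=(I_n\ \ 0)\,\mathcal M^{-1}(-u,z)$. In particular,*

$$\operatorname{clm}\mathcal F_U^*(c,b)=\|(I_n\ \ 0)\,\mathcal M^{-1}\|.$$

*Proof* Apply Theorem 2(ii) to the sets of Proposition 1(ii). This gives (i).

By Lemma 3, a local minimizer $\bar x$ of $P(c,b)$ is also one of $P_D(c,b_D)$. It therefore has multipliers. By Proposition 1(ii), they are positive and $\mathcal M$ is nonsingular. The Hessian of the Lagrangian is positive semidefinite on $\ker\nabla g_D(\bar x)$, and nonsingularity makes it positive definite there. So $\bar x$ is the unique minimizer of $P_D(c,b_D)$ on every small ball $U$.

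By linear independence, the minimizers of $P_D(c+u,b_D+z)$ on $U$ exist and tend to $\bar x$ as $(u,z)\to0$, and their multipliers converge as well. All constraints are then active at them, so they solve $\Psi_D(x,\lambda)=(c+u,b_D+z)$. By the inverse function theorem the minimizer is unique and $C^1$ in $(u,z)$, with derivative $J$. The optimal value is then $C^1$, and Lemma 4 applies. □

**Remark 1** The last formula involves only the nominal data at $\bar x$. It has the same form as the one obtained in [4, Cor. 1] for subproblems of finite quadratic programs, although here every constraint indexed by $T$ is perturbed.

## 6 Sharpness of the smoothness thresholds

The following construction uses many scales, in the spirit of Whitney's example [24] for Sard's theorem.

**Theorem 5**

(i) *Let $0<p<n$. There are data satisfying* (C$^p$), *convex if $n\ge3$, and a cube $Q$, such that the set of $b$ for which $G_b$ is not a maximum of finitely many $g_t-b_t$ on $Q$ is not Haar null.*

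(ii) *Let $n\ge2$ and $0<p<n+1$. There are convex data satisfying* (C$^p$), *with $f(x)=|x|^2/2$, such that the set of $(c,b)$ at which Slater's condition holds and $\mathcal F^*$ is not calm is not Haar null.*

*Proof* *Step 1. The data.* Choose $\alpha>p$ and $0<\eta<1$ with $\alpha+2\eta<n$ in case (i), and $\alpha+2\eta<n+1$ in case (ii). Take $\alpha>2$ whenever convexity is claimed. Let $Q:=[1,2]^n$.

We define numbers $r_k$ and finite sets $C_k$ inductively. Put $P_k:=\prod_{l<k}\#C_l$ and $q_k:=8P_k$. With $1/r_k$ a large multiple of $k$, divide $Q$ into $r_k^{-n}$ cells $y_j+[0,r_k]^n$. The elements of $C_k$ are vectors $\tau=(\tau_j)$, with one entry in $[0,1]$ for each cell. We require that any two distinct $\tau,\tau'\in C_k$ satisfy:

- (a) $|\tau_j-\tau'_j|\ge1/q_k$ for all but a fraction $4/q_k$ of the cells;
- (b) each of the $k^n$ subcubes of $Q$ of side $1/k$ contains a cell with $\tau_j-\tau'_j\ge1/2$.

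For two independent uniformly distributed vectors, (a) fails with probability at most $\exp(-8r_k^{-n}/q_k^2)$, by Hoeffding's inequality. Property (b) fails with probability at most $k^n(7/8)^{(kr_k)^{-n}}$. A union bound over pairs therefore yields, for all small $r_k$, such a set with

$$\log\#C_k\ge c_kr_k^{-n},$$

where $c_k>0$ does not depend on $r_k$. We take $r_k$ so small that also $r_k^\eta\le\min\{1/q_k,\ 2^{-k}c_k/P_k\}$ and, for $k>1$, $r_k\le r_{k-1}^3$.

Fix $\psi\in C_c^\infty((0,1)^n)$ that equals the first coordinate on $[1/4,3/4]^n$. Put $T:=\prod_kC_k$ and

$$g_t(x):=|x|^2+\sum_k r_k^\alpha\sum_jt_{k,j}\,\psi\Bigl(\frac{x-y_j}{r_k}\Bigr),$$

where the inner sum runs over the cells of level $k$. The $k$th term has $C^p$ norm $O(r_k^{\alpha-p})$, so (C$^p$) holds. If $\alpha>2$ and $r_1$ is small, the $g_t$ are convex, have uniformly Lipschitz gradients, and satisfy $|\nabla g_t(x)-2x|\le1$.

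*Step 2. Near ties on a random closed set.* For each $k$ and each word $w\in C_1\times\dots\times C_{k-1}$, make the following choice independently. Draw $L\in\{2,\dots,\#C_k\}$ with probability proportional to $1/L$, and then a uniformly distributed $L$-element subset $S_w\subset C_k$. Let

$$S:=\{t\in T\mid t_k\in S_{(t_1,\dots,t_{k-1})}\text{ for all }k\}.$$

We claim that, for each fixed $\xi\in C(T,\mathbb R)$, the following holds almost surely:

> $(*)$ For all large $k$ and each word $w$ of length $k-1$ that begins an element of $S$, there are $s',s''\in S$ beginning with $w$, with $s'_k\ne s''_k$, such that $\max\{\xi_{s'},\xi_{s''}\}\le\xi_t+r_k^{n-\eta}$ for all $t\in S$ beginning with $w$.

For $\tau\in C_k$, let $Y_\tau$ be the minimum of $\xi$ over the sequences that begin with $(w,\tau)$ and obey the restrictions defining $S$ at all levels above $k$. These numbers are independent of $S_w$, and we condition on them.

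For a uniformly distributed $L$-element subset of $C_k$, let $m_L$ be the expected smallest value of $Y$, and let $\Delta_L$ be the expected difference between the two smallest values. Deleting a random element shows that $m_{L-1}-m_L=\Delta_L/L$. Hence $\sum_L\Delta_L/L\le2\|\xi\|_\infty$.

Since $\sum_{L=2}^{M}1/L\ge\frac12\log M$, the expected difference between the two smallest values on $S_w$ is at most $4\|\xi\|_\infty r_k^n/c_k$. The probability that this difference exceeds $r_k^{n-\eta}$ for one of the $P_k$ words is thus at most $4\|\xi\|_\infty2^{-k}$. The Borel–Cantelli lemma gives $(*)$.

Now let $\mathcal K\subset C(T,\mathbb R)$ be compact. The functions $t\mapsto g_t(x)-\xi_t$, for $x\in\mathbb R^n$ and $\xi\in\mathcal K$, have a common continuous modulus of continuity $\omega$. Put

$$b^S_t:=\omega(d(t,S))+d(t,S).$$

This function vanishes on $S$. For $b=b^S+\xi$ with $\xi\in\mathcal K$, comparison with a nearest point of $S$ shows that every index attaining $G_b(x)$ belongs to $S$.

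*Step 3. Proof of* (i). Let $b=b^S+\xi$ with $\xi\in\mathcal K$, and assume $(*)$. If $G_b$ were a finite maximum on $Q$, some $t\in S$ would attain it throughout a ball contained in $Q$. For large $k$, apply $(*)$ to the first $k-1$ letters of $t$, and choose $s\in\{s',s''\}$ with $s_k\ne t_k$. By (b), the ball contains a cell at whose center

$$(g_s-b_s)-(g_t-b_t)\ge r_k^\alpha/4-O(r_k^{3\alpha})-r_k^{n-\eta}>0,$$

a contradiction. Thus, for each $\xi\in\mathcal K$, the function $b^S+\xi$ almost surely lies in the set described in (i).

Given any Borel probability measure $\mu$ on $C(T,\mathbb R)$, choose $\mathcal K$ with $\mu(\mathcal K)>0$. By Fubini's theorem, every universally measurable superset $A$ of that set satisfies $\mu(A-b^S)>0$ for some $S$. This proves (i).

*Step 4. Failure of calmness.* In case (ii), take $b=b^S+\xi$ as above, assume $(*)$, and write $G:=G_b$. For large $k$, fix one pair $(s',s'')$ for each word in $(*)$. By (a), at least half of the cells satisfy $|s'_{k,j}-s''_{k,j}|\ge1/q_k$ for all these pairs simultaneously. Let $Q_k$ be the union of the central parts $y_j+r_k[1/4,3/4]^n$ of those cells. Its measure is at least $2^{-n-1}$.

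Let $X$ be the set of points that lie in infinitely many $Q_k$ and at which $\partial G$ is differentiable. By Mignot's theorem, $X$ has positive measure. Fix $\bar x\in X$ and $\lambda>0$, and put

$$v:=\nabla G(\bar x),\qquad c:=-\bar x-\lambda v,\qquad \hat b:=b+G(\bar x),\qquad\sigma_s:=\hat b_s-g_s(\bar x).$$

For an index $t\in S$ attaining $G(\bar x)$ we have $v=\nabla g_t(\bar x)$. All the coordinates of $v$ are therefore at least one. It follows that $\hat b$ satisfies Slater's condition, and $\mathcal F^*(c,\hat b)=\{\bar x\}$.

Let $k$ be large with $\bar x\in Q_k$, and write $r:=r_k$. Take the pair $(s',s'')$ associated with the first $k-1$ letters of $t$. Up to an error $O(r^{3(\alpha-1)})$, the vector $\nabla g_{s'}(\bar x)-\nabla g_{s''}(\bar x)$ is a multiple of $e_1$ of length at least $r^{\alpha-1+\eta}$. As $n\ge2$, the vector $v$ is not parallel to $e_1$. So one of the two indices, say $s$, satisfies

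$$d(\nabla g_s(\bar x),\mathbb Rv)\ge a\,r^{\alpha-1+\eta},\qquad|\nabla g_s(\bar x)-v|=O(r^{\alpha-1}),\qquad\sigma_s=O(r^{n-\eta}+r^\alpha), \tag{14}$$

with $a>0$ independent of $k$.

Let $x'$ be the projection of $-c$ onto $\{g_s\le g_s(\bar x)\}$. The projection of $\bar x+\lambda\nabla g_s(\bar x)$ onto this set is $\bar x$, so $|x'-\bar x|=O(r^{\alpha-1})$. In particular $x'\ne-c$. Hence $g_s(x')=g_s(\bar x)$, and $\nabla g_s(x')$ is parallel to $-c-x'=\lambda v-(x'-\bar x)$. Since the gradients are uniformly Lipschitz, $d(\nabla g_s(\bar x),\mathbb Rv)=O(|x'-\bar x|)$. By (14), there is $a'>0$ independent of $k$ with

$$|x'-\bar x|\ge a'\,r^{\alpha-1+\eta}. \tag{15}$$

Convexity gives $\langle\nabla g_s(\bar x),x'-\bar x\rangle\le0$, so $\langle v,x'-\bar x\rangle\le O(r^{2\alpha-2})$. Differentiability of $\partial G$ at $\bar x$ then yields $G(x')-G(\bar x)\le O(r^{2\alpha-2})$.

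Define $b'_{t'}:=\max\{\hat b_{t'}-\sigma_s,\ g_{t'}(x')\}$ for $t'\in T$. Then $x'\in\mathcal F(b')\subset\{g_s\le g_s(\bar x)\}$, so $\mathcal F^*(c,b')=\{x'\}$. On the other hand,

$$\|b'-\hat b\|_\infty=O(r^{n-\eta}+r^\alpha+r^{2\alpha-2})=o(r^{\alpha-1+\eta}).$$

Together with (15), this shows that $\mathcal F^*$ is not calm at $(c,\hat b)$.

*Step 5. Proof of* (ii). Consider $\Phi(x,\lambda):=(-x-\lambda\nabla G(x),\,G(x))$ on $X\times(0,\infty)$. Relative to this set, it is differentiable at every point, with the nonsingular derivative

$$\begin{pmatrix}-I_n-\lambda\nabla^2G(x)&-\nabla G(x)\\ \nabla G(x)^\top&0\end{pmatrix}.$$

The domain is therefore a countable union of sets on which $\Phi$ has a Lipschitz inverse, and so the image is not Lebesgue null. By Step 4, for each $\xi\in\mathcal K$ and almost every $S$, the pairs $(c,z)\in\mathbb R^{n}\times\mathbb R$ for which $(c,b^S+\xi+z)$ lies in the set described in (ii) do not form a null set.

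Suppose that the set in (ii) were contained in a universally measurable $A$ whose translates are all null for a probability measure $\mu$. Choose $\mathcal K$ with $\mu(\mathbb R^n\times\mathcal K)>0$. By Fubini's theorem, for $\mu$-almost every $(c_0,\xi)$ and almost every $S$, the set

$$\{(c,z)\mid(c_0+c,\ \xi+b^S+z)\in A\}$$

would be Lebesgue null. This is a contradiction. □

**Remark 2** The data in (i) satisfy $\log N(\delta)=O(\delta^{-n/p})$ for the uniform distance. Hence, for every $\theta>1$, Theorems 1 and 2 become false if admissibility is replaced by $\log N(\delta)=O(\delta^{-\theta})$. Metric entropy also governs the quantitative forms of Sard's theorem due to Yomdin [20]. For $n<p<n+1$, the programs in (ii) have the finite reduction property almost everywhere and yet fail to be calm on a set that is not Haar null.
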